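# The Price of Adaptivity in Federated Learning: An Exact Lower Bound and a Tight Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local computation in federated learning is expected to save communication when the agents' data are similar. Zhang, Hong, Dhople, Yin and Liu made such adaptivity a goal of their FedPD algorithm. We determine how much of it is possible on smooth non-convex problems, for two broad classes of algorithms. The first contains all algorithms that depend continuously on the losses. The second lets stateless agents run discontinuous local solvers of unlimited power, whose messages are averaged and passed to a continuous server. With smoothness $L$ and initial gap $\Delta$, neither class can guarantee a squared gradient norm below $2L\Delta/(2T+1)$ at any global model within $T$ rounds, **even on i.i.d. data**. This value is exact as heterogeneity tends to zero, and gradient descent is within a factor $4/3$ of it on arbitrary data. A discontinuous solver can be fast when the losses are exactly identical. For memoryless averaging we show that this has a price: saving a factor $K$ over gradient descent on identical data costs a factor $\Omega(K)$ on mildly heterogeneous data. This trade-off is tight.

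## 1 Introduction

Most federated learning (FL) methods alternate between local optimization at the agents and aggregation at a server. Zhang et al. [1] call this the "computation then aggregation" (CTA) protocol. They prove that linear CTA algorithms need $\Omega(1/\epsilon)$ rounds, using an instance whose heterogeneity grows with the number of rounds. They note that $O(1)$ rounds suffice for identical data, and ask what happens in between. Their algorithm, FedPD, keeps dual variables and skips aggregations at random, skipping more often when the data are more similar. We study what can be saved without random skipping or without memory.

**Problem Formulation.** There are $N$ agents. The objective is $f=\frac1N\sum_{i=1}^N f_i$ on $\mathbb R^d$, and the initial model is $x^0=0$. As in [1], we assume:

**A1.** Each $f_i$ is $L$-smooth, that is, $\nabla f_i$ is $L$-Lipschitz.

**A2.** $f(0)-\inf f\le\Delta$.

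**A3 ($\delta$-non-i.i.d. data).** $\|\nabla f_i(x)-\nabla f(x)\|\le\delta$ for all $i$ and $x$.

Let $\mathcal P_\delta$ be the set of these problems, with $d$ and $N$ arbitrary and $\delta\in[0,\infty]$. Write $x^r$ for the server's model after $r$ rounds of an algorithm $A$, and define

$$e(A,T,\delta)=\sup_{\mathcal P_\delta}\ \min_{0\le r\le T}\|\nabla f(x^r)\|^2 .$$

A point is $\epsilon$-stationary if $\|\nabla f(x)\|^2\le\epsilon$. The round complexity $T_A(\delta)$ is the least $T$ with $e(A,T,\delta)\le\epsilon$. Throughout, $n=L\Delta/\epsilon$.

**Questions to address.**

*Q1 (similar data).* How many rounds can unlimited local computation save as $\delta\to0$?

*Q2 (coordination).* How does the answer change if a common discrete choice, such as a shared coin, is allowed?

*Q3 (memory).* Can an algorithm that stores only the current model be fast on identical data and remain rate-optimal on heterogeneous data?

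**Related Works.** Lower bounds for classes of distributed algorithms usually split a chain function between agents [1, 6, 7]. For zero-respecting algorithms with unlimited local computation, the bound of Patel et al. [8] gives $\Omega(\min\{\delta^2,L\Delta\}/T)$, which vanishes with $\delta$. Sharp or nearly sharp rates are known for particular methods, including SCAFFOLD under Hessian similarity [9] and convex Local SGD [10, 11]. Charles and Konečný [12] and Wang [13] quantify a trade-off between speed and bias for local updates on quadratics.

Drori and Shamir [14] show that non-convex guarantees for SGD depend strongly on the output rule. Our baseline is gradient descent (GD) with stepsize $1/L$, which satisfies [15]

$$e(\mathrm{GD},T,\infty)\le\frac{4L\Delta}{3T+2}.\tag{1}$$

Our first lower bound is topological. Smale [16] used topology to bound the branching of algorithms. Chase, Moran and Yehudayoff [17] and Dixon et al. [18] use the Poincaré–Miranda theorem and Sperner-type lemmas to bound list sizes in replicable learning. Our fixed-point argument is in that spirit.

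| Result | Algorithms | Heterogeneity | Bound on $e$ |
|---|---|---|---|
| [1] | linear CTA | grows with $T$ | $\Omega(L\Delta/T)$ |
| [8] | zero-respecting | $\delta$ | $\Omega(\min\{\delta^2,L\Delta\}/T)$ |
| [15] | GD | arbitrary | $\le 4L\Delta/(3T+2)$ |
| **Claim 2.1(i)** | continuous | $\delta=0$ | $\ge 2L\Delta/(2T+1)$ |
| **Claim 2.1(ii)** | stateless | every $\delta>0$ | $\ge 2L\Delta/(2T+1)$ |
| **Theorem 1** | tuned FedAvg | $\delta\to0$ | $\to 2L\Delta/(2T+1)$ |

*Table 1: Error after $T$ rounds. Our two classes are defined in Section 2. They are incomparable with the zero-respecting class.*

**Main Contributions.** For continuous and for stateless algorithms, we answer Q1 with the exact constant. The optimal round complexity lies between $n-\frac12$ and $\lceil(4n-2)/3\rceil$ for every $\delta>0$. For Q2, a common choice among $m$ alternatives changes the limiting error to exactly $2L\Delta/(2mT+1)$. For Q3, we prove the tight trade-off $T_A(0)\,T_A(\delta)=\Omega(n^2)$, which already holds at $\delta=O(\sqrt\epsilon)$.

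## 2 Addressing Open Questions

We begin with Q1 and Q2. Algorithms are deterministic unless stated otherwise, and may know $L,\Delta,\epsilon$ and $T$. In Claim 2.1 they may also know $\delta$.

**Continuous algorithms.** An algorithm is *continuous* if each $x^r$ depends continuously on $(f_1,\dots,f_N)$, under uniform convergence of the functions and their gradients. There is no restriction on memory, messages or access to the losses.

This class contains every linear CTA algorithm of [1] whose coefficients are fixed in advance. It also contains the full-gradient, full-participation versions of FedAvg [2], FedProx [3], SCAFFOLD [4], FedAdam [5] and FedPD, with prescribed stepsizes, numbers of local steps and communication times.

**Stateless algorithms.** An algorithm is *stateless* if it has the form

$$\bar m^r=\frac1N\sum_{i=1}^N M_r\big(f_i(x^r+\cdot)\big),\qquad x^{r+1}=V_r(\bar m^0,\dots,\bar m^r).\tag{2}$$

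The local solver $M_r$ sees the entire local loss, centered at the current model, and returns a vector of some fixed finite length. The server rule $V_r$ is any continuous map, so the server may have memory. Neither rule depends on $N$.

The solver may be discontinuous. We require only the following regularity. Whenever $g(x)=\sum_jp(x[j])$ with $p$ periodic, $L$-smooth and piecewise quadratic, and $B\ge1$, the map

$$(\xi_1,\dots,\xi_B)\mapsto M_r\Big(\frac1B\sum_{b=1}^B g(\cdot+\xi_b)\Big)\quad\text{is bounded and continuous almost everywhere.}\tag{3}$$

This holds for every terminating program with bounded output that uses function and gradient evaluations, arithmetic, square roots and comparisons. Indeed, such a program is semialgebraic on each of countably many semialgebraic pieces. So stopping tests, backtracking and returning the best local iterate are all allowed.

**Branches.** An algorithm has *$m$ branches* in one of these classes if its run always coincides with that of one of $m$ fixed algorithms from the class. The choice may be random, or may depend on the problem in any way. For example, $b$ shared random bits give $m=2^b$.

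**Claim 2.1.** *Let $T\ge1$.*

*(i) Every continuous algorithm has $e(A,T,0)\ge 2L\Delta/(2T+1)$.*

*(ii) Every stateless algorithm has $e(A,T,\delta)\ge2L\Delta/(2T+1)$ for every $\delta>0$. This holds even when all agents draw their samples independently from one distribution.*

*(iii) With $m$ branches, both statements hold with the bound $2L\Delta/(2mT+1)$.*

Appendix A gives a more detailed statement and the proof.

*Remark 1.* The hard function is separable and periodic, with one coordinate assigned to each round. Brouwer's theorem provides a translate on which, for every $r$, coordinate $r$ of $x^r$ sits at a steepest point. Averaging over many slightly different agents smooths out the discontinuities of a local solver, so the same argument gives (ii). ∎

*Remark 2.* The obstacle is agreement on a model. If $\delta\le\sqrt\epsilon/2$, each agent can find an $\epsilon$-stationary point alone, and a server that copies one agent's point finishes in one round. Claim 2.1 shows that this method needs both of its features: a discontinuous solver and a departure from averaging. In particular, the $O(1)$ bound for identical data mentioned in [1] cannot be attained by linear CTA algorithms with fixed coefficients. ∎

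We turn to Q3. At $\delta=0$, a stateless algorithm finishes in one round if each agent returns its best GD iterate. We ask what such speed costs on other data. Call an algorithm *memoryless* if

$$x^{r+1}=x^r+\frac1N\sum_{i=1}^N M_r\big(f_i(x^r+\cdot)\big).\tag{4}$$

A server stepsize can be absorbed into $M_r$. In place of (3), we constrain the solver only on losses that look like a straight ramp. A *ramp* is a function $\phi:\mathbb R\to\mathbb R$ with

$$\phi'(z)=-G\min\{1,\max\{0,-z/\lambda\}\},\qquad G,\lambda>0,\quad G/\lambda\le L.$$

**A4.** For each ramp $\phi$ and round $r$ there is a function $w_r:(-\infty,-\lambda]\to[0,\infty)$ with two properties.

- Suppose $h$ is $L$-smooth, $z\le-\lambda$, and $\nabla h(te_j)=\phi'(z+t)e_j$ for all $t\in\mathbb R$, where $e_j$ is a coordinate vector. Then $M_r(h)=w_r(z)e_j$.
- The function $w_r$ has no upward jumps: $\limsup_{y\downarrow z}w_r(y)\le w_r(z)\le\liminf_{y\uparrow z}w_r(y)$, with limits taken within its domain.

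Thus the solver follows the ramp and does not climb it. Continuous functions and nonincreasing functions have no upward jumps. A4 holds for local GD with or without early stopping, for local momentum, Adam and clipping, and for exact FedProx with proximal weight above $L$. It does not limit the amount of local computation.

**Claim 2.2.** *There are absolute constants $c,C>0$ such that, for $n\ge1$, every memoryless algorithm satisfying A4 has*

$$T_A(0)\cdot T_A(C\sqrt\epsilon)\ \ge\ c\,n^2 .$$

*If $M_r$ does not depend on $r$ and $T_A(0)\le cn$, then $T_A(C\sqrt\epsilon)=\infty$. Two agents suffice for both statements.*

*Remark 3.* In the proof (Appendix B), each agent sees exactly what it would see on some problem with identical data, but the two agents descend in orthogonal directions. After local moves of length $b$, their average lies in a region that neither has examined. There the loss can be higher by order $Lb^2$. Speed on identical data forces long moves, and the height they gain must later be descended. ∎

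## 3 Matching Algorithms

### 3.1 The Algorithms

Claim 2.1 is matched by FedAvg with $Q$ local gradient steps of size $\eta$. Claim 2.2 is matched by the following memoryless method.

> **Algorithm 1.** Fix an integer $R$ with $1\le R\le n$, and let $Q=\lceil2n/R\rceil$. In round $r$:
>
> 1. Agent $i$ sets $y_i=x^r-\nabla f_i(x^r)/L$.
> 2. If $r<R$, it repeats the following step at most $Q$ times, stopping as soon as $\|\nabla f_i(y_i)\|^2\le\epsilon$:
> $$y_i\leftarrow y_i-\frac{\sqrt\epsilon}{L}\,\frac{\nabla f_i(y_i)}{\|\nabla f_i(y_i)\|}.$$
> 3. The server sets $x^{r+1}=\frac1N\sum_iy_i$.

### 3.2 Convergence and Complexity Analysis

The proofs are in Appendix C.

**Theorem 1.** *FedAvg with $0<\eta\le1/L$ satisfies*

$$\sqrt{e(A,T,\delta)}\le\left(\frac{2+L\eta}{2-L\eta}\cdot\frac{2L\Delta}{2T+1}+\frac{2\Delta}{\eta Q}\right)^{1/2}+(1+L\eta)^{QT}\delta .\tag{5}$$

*Consequently,*

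$$\inf_{A\ \mathrm{continuous}}e(A,T,0)\;=\;\lim_{\delta\downarrow0}\ \inf_{A\ \mathrm{stateless}}e(A,T,\delta)\;=\;\frac{2L\Delta}{2T+1}.$$

*With $m$ branches, both quantities equal $2L\Delta/(2mT+1)$.*

**Theorem 2.** *Algorithm 1 satisfies A4, and it has $T_A(0)\le R$ and $T_A(\infty)\le11n^2/R$.*

*Remark 4 (Communication complexity).* Compared with (1), unlimited local computation on arbitrarily similar data saves a quarter of the rounds, asymptotically, and no more. Each bit of common choice then halves the remaining number. Claim 2.2 and Theorem 2 determine the memoryless trade-off up to constants over the whole range $1\le R\le n$. ∎

### 3.3 Connection with Other Algorithms

**FedPD.** Claim 2.1 does not contradict the savings in [1], because FedPD uses shared random communication times. It shows that this randomness matters. With a prescribed schedule and a prescribed number of local steps, FedPD needs $n-\frac12$ aggregations in the worst case before an aggregated model is stationary, even at $\delta=0$. Guarantees for a randomly selected inner iterate, which are common in non-convex FL, also use a common choice.

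**FedChain.** Hou et al. [19] run a local method, keep the better of its output and the initial point, and continue with a global method. Restarting in this way avoids Claim 2.2: one round of local optimization, followed by GD from the stored point $x^0$, has $T_A(0)\le1$ and $T_A(\infty)=O(n)$. So one stored vector reduces the cost of one-round adaptivity from $\Theta(n^2)$ to $O(n)$.

## 4 Conclusion

For continuous and for stateless algorithms, similarity of the data changes the optimal non-convex error by at most a factor $4/3$ over all $\delta>0$. For memoryless averaging, a speedup at $\delta=0$ causes a proportional slowdown at $\delta=O(\sqrt\epsilon)$.

Our lower bounds concern the server's models, and the hard instance depends on the algorithm. They do not cover unlimited shared randomness. Claim 2.1(ii) gives no explicit bound on the number of equally weighted agents, although polynomially many weighted agents suffice (Remark 5). Extending the results in these two directions remains open.

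## References

[1] X. Zhang, M. Hong, S. Dhople, W. Yin, Y. Liu. FedPD: A federated learning framework with optimal rates and adaptivity to non-IID data. arXiv:2005.11418, 2020.

[2] B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[3] T. Li et al. Federated optimization in heterogeneous networks. MLSys, 2020.

[4] S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.

[5] S. Reddi et al. Adaptive federated optimization. ICLR, 2021.

[6] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[7] H. Sun, M. Hong. Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms. arXiv:1804.02729, 2018.

[8] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS, 2022.

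[9] Z. Tovmasyan et al. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.

[10] M. Glasgow, H. Yuan, T. Ma. Sharp bounds for federated averaging (Local SGD) and continuous perspective. AISTATS, 2022.

[11] K. K. Patel et al. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

[12] Z. Charles, J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. AISTATS, 2021.

[13] M. Wang. Faster to the wrong answer: The price of local updates in federated optimization. arXiv:2611.24057, 2026.

[14] Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020.

[15] H. Abbaszadehpeivasti, E. de Klerk, M. Zamani. The exact worst-case convergence rate of the gradient method with fixed step lengths for L-smooth functions. Optimization Letters, 2022.

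[16] S. Smale. On the topology of algorithms, I. Journal of Complexity, 1987.

[17] Z. Chase, S. Moran, A. Yehudayoff. Stability and replicability in learning. FOCS, 2023.

[18] P. Dixon, A. Pavan, J. Vander Woude, N. V. Vinodchandran. List and certificate complexities in replicable learning. NeurIPS, 2023.

[19] C. Hou, K. K. Thekumparampil, G. Fanti, S. Oh. FedChain: Chained algorithms for near-optimal communication cost in federated learning. arXiv:2108.06869, 2021.

[20] D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. Journal of Functional Analysis, 2018.

[21] Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

## Appendix A. Proof of Claim 2.1

### A.1 Main Constructions

Fix $m,T\ge1$ and $G>0$ with

$$0<\epsilon<G^2<\frac{2L\Delta}{2mT+1}.$$

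Let $p$ be the function of period $4G/L$ with $p(0)=0$ and $p'(t)=G-L|t|$ for $|t|\le2G/L$. It is $L$-smooth, and

$$p'(0)=G,\qquad |p'|\le G,\qquad |p|\le\frac{G^2}{2L}.$$

Take $d=mT+1$. Index the coordinates by $0$ and by the pairs $(a,r)$ with $1\le a\le m$ and $1\le r\le T$. Set

$$g(x)=\sum_jp(x[j]).$$

Below, "periodic" means having period $4G/L$ in each coordinate.

### A.2 Properties

**Lemma 1.** *Let the maps $X^{a,r}:\mathbb R^d\to\mathbb R^d$ be continuous and periodic. There is an $s\in\mathbb R^d$ such that*

$$s[0]=0,\qquad X^{a,r}(s)[a,r]+s[a,r]=0\quad\text{for all }a,r.\tag{6}$$

*Proof.* Define $\Psi(s)[0]=0$ and $\Psi(s)[a,r]=-X^{a,r}(s)[a,r]$. This map is continuous and bounded, so it sends a large closed ball into itself. Brouwer's theorem gives a fixed point. ∎

### A.3 Main Result for Claim 2.1

**Theorem 3.** *Let $A_1,\dots,A_m$ be algorithms, and let $0<\epsilon<2L\Delta/(2mT+1)$.*

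*(i) Suppose all are continuous. For every $N$ there is a problem in $\mathcal P_0$ on which none of them has an $\epsilon$-stationary point among $x^0,\dots,x^T$.*

*(ii) Suppose all are stateless, and let $\delta>0$ and $B\ge1$. There are a loss and a sample distribution with the following property. Give each of the agents $1,2,\dots$ the empirical loss of $B$ independent samples. Then the first $N$ agents always form a problem in $\mathcal P_\delta$. Almost surely, for all sufficiently large $N$, none of the algorithms has an $\epsilon$-stationary point among $x^0,\dots,x^T$.*

Claim 2.1 follows by letting $\epsilon$ increase to $2L\Delta/(2mT+1)$.

*Proof of (i).* Let $X^{a,r}(s)$ be the $r$th model of $A_a$ when every agent holds $g(\cdot+s)$. These maps are continuous, because $g$ and $\nabla g$ are Lipschitz. They are periodic, because shifting $s$ by a period leaves the problem unchanged.

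Choose $s$ by Lemma 1 and put $f=g(\cdot+s)$. Since $s[0]=0$,

$$f(0)-\inf f\le\frac{G^2}{2L}+mT\,\frac{G^2}{L}<\Delta .\tag{7}$$

At $x^0$, the partial derivative in coordinate $0$ equals $G$. At $X^{a,r}(s)$, the partial derivative in coordinate $(a,r)$ equals $G$ by (6). As $G^2>\epsilon$, none of these points is $\epsilon$-stationary.

*Proof of (ii).* Choose $\rho>0$ so that

$$2L\rho\le\delta,\qquad \Big(mT+\frac12\Big)\frac{G^2}{L}+G\rho\le\Delta,\qquad G-2L\rho>\sqrt\epsilon .$$

Let $\xi=(\xi_1,\dots,\xi_B)$ consist of independent uniform points in the ball of radius $\rho$ about the origin. Write $\xi\oplus y=(\xi_1+y,\dots,\xi_B+y)$.

*Step 1: infinitely many agents.* Fix one algorithm and suppress its index $a$. Let $\mu_r$ be the map in (3), and put

$$\bar\mu_r(y)=\mathbb E\,\mu_r(\xi\oplus y).$$

This function is periodic. It is also continuous: $\mu_r$ is bounded and measurable, and translating the density of $\xi$ is continuous in $L^1$. Define $X^0=0$ and

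$$X^{r+1}(s)=V_r\big(\bar\mu_0(X^0(s)+s),\dots,\bar\mu_r(X^r(s)+s)\big).$$

These maps are continuous and periodic by induction. Form them for every $a$, and choose $s$ by Lemma 1.

*Step 2: the problem.* Let $\xi^1,\xi^2,\dots$ be independent copies of $\xi$, and set

$$f_i(x)=\frac1B\sum_{b=1}^Bg(x+s+\xi^i_b).$$

Each $f_i$ is $L$-smooth. Its gradient is within $L\rho$ of $\nabla g(\cdot+s)$, so A3 holds.

The average $f$ is a sum of one-variable functions, each bounded by $G^2/(2L)$ in absolute value. The term for coordinate $0$ is at most $G\rho$ at the origin. So (7) increases by at most $G\rho$, and A2 holds.

*Step 3: finitely many agents.* Let $x_N^r$ and $\bar m_N^r$ be the models and averaged messages with $N$ agents. We prove by induction that, almost surely,

$$x_N^r\to X^r(s),\qquad \bar m_N^r\to\bar\mu_r(X^r(s)+s).$$

The first limit is trivial for $r=0$. Suppose it holds for $r$, and put $y=X^r(s)+s$.

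Let $\omega_\tau(\zeta)$ be the diameter of the image under $\mu_r$ of the open ball of radius $\tau$ about $\zeta$. This function is bounded and lower semicontinuous. For fixed $\tau>0$ and all large $N$, we have $\sqrt B\,\|x_N^r-X^r(s)\|<\tau$. Hence

$$\Big\|\bar m_N^r-\frac1N\sum_i\mu_r(\xi^i\oplus y)\Big\|\le\frac1N\sum_i\omega_\tau(\xi^i\oplus y).$$

The strong law of large numbers now gives, almost surely,

$$\limsup_N\|\bar m_N^r-\bar\mu_r(y)\|\le\mathbb E\,\omega_\tau(\xi\oplus y).$$

By (3) and dominated convergence, the right side tends to zero along $\tau=1,\frac12,\frac13,\dots$. This proves the second limit for $r$. Continuity of $V_r$ then gives the first limit for $r+1$.

Finally, for large $N$, every model $x_N^{a,r}$ is within $\rho$ of $X^{a,r}(s)$. By (6), the partial derivative of $f$ at that model in coordinate $(a,r)$ is at least $G-2L\rho>\sqrt\epsilon$. At $x^0$, coordinate $0$ gives the same conclusion. ∎

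*Remark 5 (Number of agents).* Take $m=1$ and messages in $\mathbb R^k$. The mean of the bounded random vector $\big(\mu_r(\xi\oplus(X^r(s)+s))\big)_{r<T}$ lies in the convex hull of its range. By Carathéodory's theorem it is a convex combination of at most $kT+1$ values. Use the corresponding data sets as agents, with these weights in both $f$ and (2). The models then equal $X^r(s)$ exactly. For messages of the same length as the model, $T^2+T+1$ weighted agents therefore suffice, however small $\delta>0$ is. ∎

## Appendix B. Proof of Claim 2.2

### B.1 Notation

Let $\ell\ge1$ be the absolute constant of Lemma 3 below. Apply A4 to the ramp with $G=2\sqrt\epsilon$ and $\lambda=\ell G/L$. Measure lengths in units of $\lambda$, gradients in units of $G$, and function values in units of $G\lambda$. In these units:

- A1 asks for $\ell$-smoothness;
- A2 allows the gap $D=n/(4\ell)$;
- stationarity means $\|\nabla f\|\le1/2$;
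- the ramp $\phi$ is $1$-smooth, with $\phi'=-1$ on $(-\infty,-1]$.

### B.2 Main Constructions

The first lemma bounds a function from below without changing it on a given set. It uses the extension formula of [20]. A version for finite sets appears in [14].

**Lemma 2.** *Let $F$ be $\kappa$-smooth, and suppose $F-\|\nabla F\|^2/(2\kappa)\ge\nu$ on a nonempty set $X$. There is a $\kappa$-smooth function $f\ge\nu$ with $f=F$ and $\nabla f=\nabla F$ on $X$.*

*Proof.* For $y\in X$, define

$$q_y(x)=F(y)+\langle\nabla F(y),x-y\rangle+\frac\kappa2\|x-y\|^2+\frac\kappa2\|x\|^2 .$$

Let $\Phi$ be the closed convex hull of $\inf_{y\in X}q_y$. Each $q_y$ dominates the convex function $\max\{F,\nu\}+\frac\kappa2\|\cdot\|^2$. Therefore

$$\max\{F,\nu\}+\frac\kappa2\|\cdot\|^2\le\Phi\le q_y .$$

The conjugate $\Phi^*=\sup_yq_y^*$ is $1/(2\kappa)$-strongly convex, so $\Phi$ is convex and $2\kappa$-smooth. Hence $f=\Phi-\frac\kappa2\|\cdot\|^2$ is $\kappa$-smooth and at least $\nu$. The function $f-F$ is nonnegative and vanishes on $X$, so its gradient vanishes there too. ∎

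Now fix $J\ge1$ and, for $1\le j\le J$, numbers

$$a_j\ge0,\qquad b_j\ge1,\qquad z_j\le-1-a_j,\qquad c_j=a_j+b_j .$$

Write points as $(u,v)\in\mathbb R^J\times\mathbb R^J$, with coordinate vectors $e_j$ for $u$ and $e_j'$ for $v$. Let $P_j(t)$ be the point with

$$u=v=(c_1,\dots,c_{j-1},t,0,\dots,0),$$

and let

$$W=\max_j\Big(\sum_{k\le j}a_k-\sum_{k<j}b_k^2\Big).$$

**Lemma 3.** *For an absolute constant $\ell$, there are $\ell$-smooth functions $f_1,f_2$, with average $f$, such that:*

*(a) for all $j$, $t\in[0,a_j]$ and $\tau\in\mathbb R$,*

$$\nabla f_1(P_j(t)+\tau e_j)=\phi'(z_j+t+\tau)\,e_j,\qquad \nabla f_2(P_j(t)+\tau e_j')=\phi'(z_j+t+\tau)\,e_j';$$

*(b) $\|\nabla f_i-\nabla f\|\le\ell$ everywhere;*

*(c) $f(0)-\inf f\le2+W$.*

*Proof.* Let $X_j$ be the set of points such that $u_k=v_k=c_k$ for $k<j$, $u_k=v_k=0$ for $k>j$, and at least one of $u_j,v_j$ lies in $[0,a_j]$. It contains the lines in (a).

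Fix a nondecreasing $C^\infty$ function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define the gates $S_0=1$ and

$$S_k=\sigma\Big(\frac{u_k-a_k}{b_k}\Big)\,\sigma\Big(\frac{v_k-a_k}{b_k}\Big).$$

On $X_j$ we have $S_k=1$ for $k<j$ and $S_k=0$ for $k\ge j$. These are extreme values, so every $\nabla S_k$ vanishes on $X_j$.

*Step 1: the average.* Put

$$\chi_k(t)=-\int_0^t\sigma(1+\tau)\,\sigma(a_k+1-\tau)\,d\tau .$$

Then $\chi_k'=-1$ on $[0,a_k]$, $\chi_k'(c_k)=0$, and $\chi_k\ge-a_k-1$. Define

$$F=\sum_{k=1}^J\left[\frac{\chi_k(u_k)+\chi_k(v_k)}2+2b_k^2S_k+(1-S_{k-1})\frac{\sin u_k+\sin v_k}{2}\right].$$

Term $k$ involves only coordinate pairs $k-1$ and $k$, and its Hessian is bounded by an absolute constant. Summing even and odd terms separately shows that $F$ is $\kappa$-smooth for an absolute $\kappa\ge1$.

Consider a point of $X_j$. Each term $k<j$ has zero gradient and value at least $2b_k^2-a_k-1\ge b_k^2-a_k$. Each term $k>j$ has value zero, and its gradient is zero because $\chi_k'(0)+\cos0=0$. Thus, on $X_j$,

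$$\nabla F=\tfrac12\chi_j'(u_j)e_j+\tfrac12\chi_j'(v_j)e_j',\qquad \|\nabla F\|\le1,\qquad F\ge-1-W.\tag{8}$$

Apply Lemma 2 with $X=\bigcup_jX_j$ and $\nu=-2-W$ to obtain $f$. Since $0\in X_1$ and $F(0)=0$, statement (c) holds.

*Step 2: the difference.* Call a map *regular* if it and its Jacobian are Lipschitz with absolute constants. Compositions of regular maps are regular, and so are products of two bounded regular functions. A map whose $k$th component is a regular function of $(u_k,v_k)$ is regular, because its Jacobian is block diagonal.

In particular, $S=(S_1,\dots,S_J)$ is regular. So is $y=(y_1,\dots,y_J)$, where

$$y_k=\theta_k(u_k)-\theta_k(v_k),\qquad \theta_k(t)=\phi(z_k+t)-\tfrac12\chi_k(t).$$

Let $\mathbf 1_{<j}\in\mathbb R^J$ have ones in its first $j-1$ positions and zeros elsewhere. Adapting the smoothed progress indicators of [21], set

$$\Gamma_j=\sigma\big(1-4\|S-\mathbf 1_{<j}\|^2\big).$$

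Each $\Gamma_j$ is regular and equals $1$ on $X_j$. The sets $\{\Gamma_j>0\}$ are disjoint, since the vectors $\mathbf 1_{<j}$ are at mutual distance at least $1$. Also $\nabla\Gamma_j=0$ wherever $\Gamma_j\in\{0,1\}$.

Write $y_+$ for the coordinatewise positive part, and define

$$\Lambda(y)=\sqrt{1+\|y_+\|^2}-\sqrt{1+\|(-y)_+\|^2},\qquad \beta(t)=t-\operatorname{sgn}(t)\big(\sqrt{1+t^2}-1\big).$$

Both functions are regular, and $|\beta|\le1$. Put

$$H=\Lambda(y)+\sum_j\Gamma_j\,\beta(y_j).$$

At any two points, at most two terms of the sum have a nonzero value or gradient. Hence $H$ is regular.

On $X_j$ we have $y_k=0$ for $k\ne j$. There $\partial_k\Lambda(y)=0$ for $k\neq j$, and $\partial_j\Lambda(y)=1-\beta'(y_j)$. It follows that, on $X_j$,

$$\nabla H=\nabla y_j=\theta_j'(u_j)e_j-\theta_j'(v_j)e_j'.\tag{9}$$

*Step 3: the agents.* Set $f_1=f+H$ and $f_2=f-H$. Smoothness and (b) hold for a large enough absolute $\ell$. At a point of $X_j$ with $v_j\in[0,a_j]$, equations (8) and (9) give

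$$\nabla f_1=\phi'(z_j+u_j)e_j+\big(\chi_j'(v_j)-\phi'(z_j+v_j)\big)e_j'.$$

Both derivatives in the last bracket equal $-1$, so the bracket vanishes. This proves (a) for $f_1$. The case of $f_2$ is symmetric. ∎

### B.3 Main Result for Claim 2.2

We prove the claim with $C=2\ell$ and $c=1/(1024\ell^2)$. Let $R=T_A(0)$. Since $n\ge1$, a quadratic with curvature $L$ and gap $\Delta$ shows that $R\ge1$.

If $R>D/8$, then $T_A(C\sqrt\epsilon)\ge R$ gives a product of at least $D^2/64=cn^2$. Assume from now on that $R\le D/8$.

*Step 1: speed forces long moves.* Give both agents the one-dimensional loss $\phi(x-D)$, whose gap is less than $D$. Write $\hat z_r=x^r-D$. While $\hat z_r\le-1$, the model is not stationary and $\hat z_{r+1}=\hat z_r+w_r(\hat z_r)$. So the first index $R'$ with $\hat z_{R'}>-1$ satisfies $R'\le R$.

Let $I=\{r<R':w_r(\hat z_r)\ge2\}$. The moves indexed by $I$ have total length at least $D-1-2R\ge D/2$. By Cauchy–Schwarz,

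$$E:=\sum_{r\in I}\Big(\frac{w_r(\hat z_r)}2\Big)^2\ge\frac{D^2}{16R}\ge4R.\tag{10}$$

Set $T=\lfloor E\rfloor$, so that $T\ge R'$.

*Step 2: positions on the ramp.* Call a round $r<T$ *long* if $w_r(z)\ge2$ for some $z\le-1$, and *short* otherwise. We choose $\zeta_T,\dots,\zeta_0\le-1$ backwards, starting from $\zeta_T=-1$.

For a long round, choose $\zeta_r$ with $w_r(\zeta_r)\ge2$. Take $\zeta_r=\hat z_r$ when $r\in I$.

For a short round, choose $\zeta_r\in[\zeta_{r+1}-1,\zeta_{r+1}]$ such that

$$\zeta_r+\tfrac12w_r(\zeta_r)=\zeta_{r+1}.\tag{11}$$

To see that this is possible, note that $z+\frac12w_r(z)$ is below $\zeta_{r+1}$ at the left end of the interval and at least $\zeta_{r+1}$ at the right end. Take the infimum of the points of the interval where it is at least $\zeta_{r+1}$. The two one-sided inequalities in A4 give equality there.

*Step 3: the problem.* Cut $\{0,\dots,T\}$ into blocks by cutting after each long round. If block $j$ is $\{p,\dots,q\}$, set

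$$z_j=\zeta_p,\qquad a_j=\zeta_q-\zeta_p,\qquad b_j=\tfrac12w_q(\zeta_q),$$

except that $b_j=1$ for the last block. These numbers satisfy the hypotheses of Lemma 3, which supplies $f_1$ and $f_2$.

Each short round contributes at most $1$ to $\sum_ka_k$. If block $j$ ends before $R'$, then $\sum_{k\le j}a_k\le R$. Otherwise every round in $I$ ends an earlier block, and

$$\sum_{k<j}b_k^2\ge E\ge T\ge\sum_ka_k .$$

Hence $W\le R$, and the gap is at most $2+R\le D$. In the original units, the problem belongs to $\mathcal P_{C\sqrt\epsilon}$.

*Step 4: the run.* We claim that $x^r=P_j(\zeta_r-z_j)$ whenever $r$ lies in block $j$. This holds for $r=0$. If it holds for some $r<T$, then Lemma 3(a) and A4 show that the agents send $w_r(\zeta_r)e_j$ and $w_r(\zeta_r)e_j'$. So $u_j$ and $v_j$ both increase by $\frac12w_r(\zeta_r)$. In a short round, the claim for $r+1$ follows from (11). In a long round, the new model is $P_j(c_j)=P_{j+1}(0)$, as required.

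At each of $x^0,\dots,x^T$, the gradient of $f$ therefore has the form $-\frac12(e_j+e_j')$. Its norm is $1/\sqrt2>1/2$. By (10),

$$T_A(C\sqrt\epsilon)\ge T+1>\frac{D^2}{16R}\ge\frac{cn^2}{R}.$$

Finally, suppose that $M_r$ does not depend on $r$ and that $R\le cn$. Then $R\le D/8$, so $I$ is nonempty and every round is long. Steps 2–4 now work for any horizon $T$, with all $a_j=0$ and gap at most $2\le D$. Hence $T_A(C\sqrt\epsilon)=\infty$. ∎

## Appendix C. Proofs for Results in Section 3

### C.1 Proof of Theorem 1

Let $y_0=0,y_1,\dots$ be the iterates of GD on $f$ with stepsize $\eta$, and put $\gamma_q=\|\nabla f(y_q)\|^2$. Smoothness gives

$$f(y_q)-f(y_{q+1})\ge\eta\Big(1-\frac{L\eta}2\Big)\gamma_q,\qquad |\gamma_{q+1}-\gamma_q|\le L\eta(2+L\eta)\gamma_q .$$

With $\kappa=(2+L\eta)/(2-L\eta)$, it follows that

$$|\gamma_{q+1}-\gamma_q|\le2L\kappa\,\big(f(y_q)-f(y_{q+1})\big).\tag{12}$$

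The descent inequality also shows that any $Q$ consecutive indices include one with $\gamma_q\le\theta:=2\Delta/(\eta Q)$.

Let $\gamma^*=\min_{0\le r\le T}\gamma_{rQ}$. Between indices $rQ$ and $(r+1)Q$, the sequence $\gamma_q$ has total variation at least $2(\gamma^*-\theta)$. In addition, $\gamma^*\le\gamma_{TQ}\le2L(f(y_{TQ})-\inf f)$. Summing (12) gives

$$(2T+1)\gamma^*-2T\theta\le2L\kappa\Delta,\qquad\text{so}\qquad \gamma^*\le\frac{2L\kappa\Delta}{2T+1}+\theta.\tag{13}$$

We now compare FedAvg with this sequence. If a local iterate is within $\alpha$ of $y_q$, the next is within $(1+L\eta)\alpha+\eta\delta$ of $y_{q+1}$. Averaging preserves such a bound. Thus

$$\|x^r-y_{rQ}\|\le\frac\delta L\big((1+L\eta)^{rQ}-1\big),$$

and (5) follows. Let $\delta\to0$, then $Q\to\infty$, then $\eta\to0$. FedAvg is both continuous and stateless, so Claim 2.1 gives the stated equalities.

For $m$ branches, let each agent run $mTQ$ local steps in the first round. It sends the $mT$ checkpoints reached after multiples of $Q$ steps, together with its gradient norms at them. Divide the averaged checkpoints into $m$ groups of $T$. Branch $a$ uses the points of group $a$ as $x^1,\dots,x^T$, and is both continuous and stateless. The server selects the branch containing the checkpoint with the smallest average reported norm.

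Let $\omega=(1+L\eta)^{mTQ}\delta$. The reported norms at checkpoint $k$, and the norm of $\nabla f$ at the averaged checkpoint, are all within $\omega$ of $\|\nabla f(y_{kQ})\|$. Applying (13) with $mT$ in place of $T$ gives (5) for this algorithm, with $T$ replaced by $mT$ and last term $3\omega$. The same limits finish the proof. ∎

### C.2 Proof of Theorem 2

On the linear part of a ramp, the first step has constant length. The number of further steps is nonincreasing in the starting position, and all steps follow the ramp downhill. Hence A4 holds.

Suppose $\delta=0$ and none of $x^1,\dots,x^R$ is $\epsilon$-stationary. Then no round stopped early. Each of the $RQ$ normalized steps lowered $f$ by more than $\epsilon/(2L)$, and the gradient steps did not raise it. The total decrease exceeds $n\epsilon/L=\Delta$, which contradicts A2. So $T_A(0)\le R$.

For arbitrary data, write

$$x^{r+1}=x^r-\frac1L\nabla f(x^r)+v^r .$$

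Here $\|v^r\|\le Q\sqrt\epsilon/L$ for $r<R$, and $v^r=0$ afterwards. Smoothness gives

$$f(x^{r+1})\le f(x^r)-\frac1{2L}\|\nabla f(x^r)\|^2+\frac L2\|v^r\|^2 .$$

If none of $x^0,\dots,x^{T-1}$ is $\epsilon$-stationary, summation yields $T\epsilon<2L\Delta+RQ^2\epsilon$. Since $Q\le3n/R$ and $R\le n$,

$$T<2n+\frac{9n^2}R\le\frac{11n^2}R .$$

Hence $T_A(\infty)\le 11n^2/R$. ∎
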